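# Optimal schedule sequences for smooth convex minimization with inexact evaluation of the objective function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function with Lipschitz gradient and Lipschitz $p$-th derivative is to be minimized with tolerance $\varepsilon$. An evaluation at level $J$ costs $J$ and has a uniform gradient error of at most $\delta_J>0$. We determine, up to a factor $\varepsilon^{-\nu}$ with $\nu>0$ arbitrary, how many evaluations of each accuracy are needed in the worst case over all dimensions. One randomized method attains all these counts simultaneously. For $\delta_J=J^{-1/\gamma}$ the optimal work is $\varepsilon^{-e+o(1)}$, where
$$e=\max\Big\{\frac12,\ \frac{2+3p\gamma}{3p+1},\ \gamma\Big\}.$$
For $\gamma<2$ this closes the gap between the known bounds when $p=1$ and lowers the best known exponent when $p\ge2$. Methods that never decrease the accuracy level need work of order $\varepsilon^{-1/2-\gamma}$, whatever the value of $p$. Given a budget, the new method can also be run without knowing the $\delta_J$, at the price of a factor $\varepsilon^{-\nu}$ in the work and a constant factor in the tolerance.

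**Key words:** inexact evaluations, schedule sequence, convex minimization, worst-case complexity, lower bounds.

## 1 Introduction

Consider the problem
$$\text{Minimize } f(x),\quad x\in\mathbb R^n, \tag{1}$$
where $f$ is accessible only through approximations $f_1,f_2,\dots$. The index $J$ may count the iterations of an inner solver, the nodes of a discretization or the terms of a sum. We therefore charge $J$ units of work for evaluating $f_J$ and its gradient. The list of levels that a method uses in its successive evaluations is its *schedule sequence*. Which schedule solves (1) with the least work?

Much of the literature lets the level grow during the process [10, 20]. The methods of [5, 15] also allow it to fall. Krejić and Martínez [16] treated inexactness as infeasibility and used Inexact Restoration to generate non-monotone schedules without error bounds. They proved convergence and reported large savings in experiments. Bounds on the numbers of iterations and evaluations followed in [6, 7]. These results leave open how much work the best schedule saves, whether it must be non-monotone, and what the lack of error bounds costs. We answer these questions for smooth convex functions.

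Let the gradient error at level $J$ be at most $\delta_J$. The most studied case is $\delta_J=J^{-1/\gamma}$, in which accuracy $d$ costs $d^{-\gamma}$. An accelerated gradient method at a constant level then reaches tolerance $\varepsilon$ with work $O(\varepsilon^{-1/2-\gamma})$ [9]. Van Dessel and Glineur [22] optimize the schedule within the error estimate of a given method. Multilevel estimators [11, 21] were applied to biased gradients by Hu, Wang, Chen, and He [12].

The closest work is that of Paing and Jacot [19]. For $\gamma>2$ they prove that the optimal work has order $\varepsilon^{-\gamma}$. For $\gamma<2$ they obtain the upper bound $\varepsilon^{-(2+3\gamma)/4}$ and the lower bound $\varepsilon^{-\gamma}$, which do not match.

We show that the answer depends on the higher derivatives of $f$, although only gradients are evaluated. With exact gradients this does not happen, because quadratics are already the worst case [17]. Suppose that the gradient and the $p$-th derivative of $f$ are Lipschitz, and define
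$$N_\varepsilon(d)=\min\left\{\Big(\frac d\varepsilon\Big)^2,\ \Big(\frac{d^{\,1-1/p}}{\varepsilon}\Big)^{1/2}\right\}. \tag{2}$$
For $d$ between a multiple of $\varepsilon$ and $1$, every method needs, in high dimension, a multiple of $N_\varepsilon(d)$ evaluations at levels with $\delta_J\le d$. Our method meets these counts for all $d$ at once, up to a factor $\varepsilon^{-\nu}$. Since (2) does not involve the price of accuracy, a budget can be divided among the levels without knowing their errors. For power laws we obtain the exponent stated in the abstract. We also prove that non-decreasing schedules save only a constant factor over a constant schedule in the worst case.

The source of the gain is that a difference $\nabla f(y)-\nabla f(x)$ between close points can be recovered from crude evaluations at points that are farther apart. We use such differences in an accelerated proximal method that calls itself to solve its subproblems. As in [16], cheap optimization phases alternate with more accurate evaluations, although the penalty mechanism of that paper is not used.

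Several ingredients are known:

- The proximal estimate is due to Monteiro and Svaiter [18]. It was used to separate the costs of two oracles in [14] and was combined with multilevel estimators in [4].
- Recursive changes of precision go back to Kiełbasiński's cascade for linear systems [13].
- The number of our outer iterations, $\varepsilon^{-2/(3p+1)}$, is the one familiar from $p$-th order methods [3]. Second-order methods with prescribed gradient and Hessian errors are studied in [1].
- Our lower bounds use Nesterov's chain [17], random rotations [8, 23], and the device of concealing only the next coordinate [2].

Section 2 presents and analyzes the method. Section 3 proves the lower bounds. Section 4 applies both to unknown errors and to power laws, and Section 5 contains final remarks.

## 2 Recursive algorithm

Norms are Euclidean norms or the induced operator norms. An integer $p\ge1$ is fixed.

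**Assumption A1** The function $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le1$. Both $\nabla f$ and the $p$-th derivative of $f$ are Lipschitz with constant $1$.

**Assumption A2** The $f_J$ are continuously differentiable and $\|\nabla f_J(x)-\nabla f(x)\|\le\delta_J$ for all $x$. The sequence $\{\delta_J\}$ is positive, non-increasing, and tends to zero.

Other known bounds in A1 reduce to these by scaling $x$ and $f$. An *evaluation of accuracy $d$* is a vector $\nabla f_J(x)$ with $\delta_J\le d$. The cheapest one has level
$$J(d)=\min\{J:\ \delta_J\le d\}.$$
We fix $\nu\in(0,1)$. Unless stated otherwise, the positive constants $c$, $C$, and those implied by $\asymp$, depend only on $p$ and $\nu$.

We first define the approximate differences, which are needed only if $p\ge2$. Let $L_0,\dots,L_{p-1}$ be the Lagrange polynomials of the nodes $0,\dots,p-1$, and put
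$$\Lambda=\sum_i\max_{[0,1]}|L_i'|,\qquad \Gamma=2+\Lambda(1+p^p).$$
Given $\eta\in(0,1]$, let $t=(\eta/\Gamma)^{1/(p-1)}$, and let $g$ denote evaluations of accuracy $t^p$. With $r=\|y-x\|$, set $\Delta_\eta(x,x)=0$ and
$$\Delta_\eta(x,y)=\begin{cases} g(y)-g(x), & r\ge t,\\[2pt] \displaystyle\sum_{i=0}^{p-1}\big[L_i(r/t)-L_i(0)\big]\,g\Big(x+it\,\frac{y-x}{r}\Big), & 0<r<t.\end{cases} \tag{3}$$

Both algorithms below use the following recurrences, with a parameter $\lambda>0$ and a starting point $y_0=z_0$:
$$a_k=\frac{\lambda k}2,\quad A_k=\frac{\lambda k(k+1)}4,\quad u_k=\frac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k},\quad z_k=z_{k-1}-a_kG_k. \tag{4}$$
They differ in how $y_k$ is obtained from $u_k$, and in the estimate $G_k$ of the gradient at $y_k$.

**Algorithm 2.1** Given $\varepsilon\in(0,1/2]$, define
$$\mu_0=4\varepsilon^{\frac{3(p-1)}{3p+1}},\quad K=\big\lceil4\sqrt{\mu_0/\varepsilon}\,\big\rceil,\quad q=\lceil\log_2\sqrt K\rceil,\quad \sigma_j=\frac{2^{-j}\mu_0}{5K^{3/2}}.$$
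For $1\le j\le q$ let $w_j=\min\{j,q+1-j\}$ and $\pi_j=w_j^2\,4^{-j}$. Set $\lambda=1/\mu_0$, $y_0=z_0=0$, and $k\leftarrow1$.

**Step 1.** (Optimization phase) Compute $u_k$ by (4) and an evaluation $v_k$ of accuracy $\sigma_0$ at $u_k$. Set $y_k=\mathrm{Solve}(\mu_0,u_k,v_k)$, using Algorithm 2.2.

**Step 2.** (Restoration of accuracy) Draw independent $\xi_j\in\{0,1\}$ with $E\xi_j=\pi_j$, and set
$$G_k=g^0+\sum_{j=1}^q\frac{\xi_j}{\pi_j}\,(g^j-g^{j-1}).$$
Here $g^j$ is an evaluation of accuracy $\sigma_j$ at $y_k$, at a level fixed in advance. It is computed only if it occurs in a nonzero term.

**Step 3.** Compute $z_k$ by (4). If $k=K$, return $y_K$. Otherwise increase $k$ by one and repeat from Step 1.

For the second algorithm, choose an integer $b\ge2$, depending only on $\nu$, such that
$$T=\lceil\log_2(100b^2)\rceil\quad\text{and}\quad B=6bT+1\quad\text{satisfy}\quad B\le(1+b^2)^{1/2+\nu}. \tag{5}$$
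This is possible because $B=O(b\log b)$.

**Algorithm 2.2** ($\mathrm{Solve}(\mu,u,v)$)

**Step 1.** If $\mu\ge4$, return $u-v/\mu$.

**Step 2.** Set $\lambda=1/(b^2\mu)$, $\eta=\mu/(2\cdot10^5b^3)$, and $x\leftarrow u$. Define
$$\hat F(y)=v+\Delta_\eta(u,y)+\mu(y-u),\qquad P(y)=\mathrm{Solve}\big((1+b^2)\mu,\ y,\ \hat F(y)\big).$$

**Step 3.** Perform $T$ cycles. A cycle starts from $y_0=z_0=x$, runs (4) for $k=1,\dots,6b$ with $y_k=P(u_k)$ and $G_k=\hat F(y_k)$, and sets $x\leftarrow y_{6b}$.

**Step 4.** Return $P(x)$.

Deeper calls of Algorithm 2.2 are more numerous, but they are more strongly regularized and tolerate cruder evaluations. The level therefore falls as the recursion descends and rises when it returns. If $p=1$, then $\mu_0=4$ and no recursion takes place.

**Lemma 2.1.** *Assume A1 and A2 with $p\ge2$. Formula (3) uses at most $p$ evaluations, of accuracy $(\eta/\Gamma)^{p/(p-1)}$, and*
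$$\|\Delta_\eta(x,y)-\nabla f(y)+\nabla f(x)\|\le\eta\|y-x\|.$$

*Proof.* If $r\ge t$, the error is at most $2t^p\le2t^{p-1}r\le\eta r$.

Let $0<r<t$. By A1, the map $s\mapsto\nabla f(x+s(y-x)/r)$ is a polynomial of degree at most $p-1$ plus a remainder of norm at most $|s|^p$. Formula (3) is exact for the polynomial. Its weights have absolute sum at most $\Lambda r/t$. At each node, the remainder and the evaluation error add up to at most $(1+p^p)t^p$. Hence the error is at most
$$\Lambda(1+p^p)t^{p-1}r+r^p\le\Gamma t^{p-1}r=\eta r.\qquad\square$$

The next estimate is a form of the one in [18]. Let $\varphi$ be convex and differentiable, with minimizer $y^*$. We use the merit function
$$\Psi_k=A_k\big(\varphi(y_k)-\varphi(y^*)\big)+\tfrac12\|z_k-y^*\|^2.$$
Let $\bar\Psi_k$ be the same expression with $z_k$ replaced by $\bar z_k=z_{k-1}-a_k\nabla\varphi(y_k)$.

**Lemma 2.2.** *Let $s_k=y_k-u_k$, and suppose that, for some $e\ge0$,*
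$$\|\lambda\nabla\varphi(y_k)+s_k\|\le\tfrac12\|s_k\|+\lambda e. \tag{6}$$
*Then*
$$\bar\Psi_k+\frac{A_k}{4\lambda}\|s_k\|^2\le\Psi_{k-1}+\lambda A_ke^2. \tag{7}$$

*Proof.* Write $g=\nabla\varphi(y_k)$. By convexity and $A_k=A_{k-1}+a_k$,
$$A_{k-1}\big(\varphi(y_k)-\varphi(y_{k-1})\big)+a_k\big(\varphi(y_k)-\varphi(y^*)\big)\le A_k\,g^Ts_k+a_k\,g^T(z_{k-1}-y^*).$$
Moreover,
$$\tfrac12\|\bar z_k-y^*\|^2-\tfrac12\|z_{k-1}-y^*\|^2=-a_k\,g^T(z_{k-1}-y^*)+\tfrac12a_k^2\|g\|^2.$$
Adding these relations and using $a_k^2\le\lambda A_k$, we get
$$\bar\Psi_k-\Psi_{k-1}\le\frac{A_k}{2\lambda}\big(\|\lambda g+s_k\|^2-\|s_k\|^2\big).$$
By (6), $\|\lambda g+s_k\|^2\le\frac12\|s_k\|^2+2\lambda^2e^2$, and (7) follows. $\square$

The guarantee of Algorithm 2.2 is purely relative, which is what allows the algorithm to call itself.

**Lemma 2.3.** *Assume A1 and A2, and let $p\ge2$ or $\mu\ge4$. For all $u,v\in\mathbb R^n$, the point $y=\mathrm{Solve}(\mu,u,v)$ satisfies*
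$$\|F(y)\|\le\frac\mu4\|y-u\|,\quad\text{where}\quad F(y)=v+\nabla f(y)-\nabla f(u)+\mu(y-u). \tag{8}$$

*Proof.* We use induction on the depth of the recursion. If $\mu\ge4$, then $F(y)=\nabla f(y)-\nabla f(u)$, and (8) follows from A1.

Let $\mu<4$. The map $F$ is the gradient of a $\mu$-strongly convex function $\varphi$. Let $y^*$ be its minimizer, $r=\|u-y^*\|$, and $e=3b\eta r$. By Lemma 2.1, $\|\hat F-F\|\le e$ on the ball
$$\mathcal B=\{y:\|y-u\|\le3br\}.$$
Let $y'\in\mathcal B$ and $y=P(y')$. We have
$$F(y)+\frac{y-y'}{\lambda}=F(y')+\nabla f(y)-\nabla f(y')+(1+b^2)\mu(y-y').$$
By the inductive hypothesis, the norm of this vector is at most $\frac14(1+b^2)\mu\|y-y'\|+e$. Since $\lambda(1+b^2)\mu\le2$, condition (6) holds whenever $u_k\in\mathcal B$.

Consider a cycle that starts with $\|x-y^*\|\le\rho$, where $r/(200b^2)\le\rho\le r$. Put
$$\theta_k=\rho/\sqrt2+\lambda k(k+1)e.$$
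For $k\le6b$,
$$\lambda k(k+1)e\le\frac{42e}{\mu}=\frac{126\,r}{2\cdot10^5b^2}\le\frac\rho4,$$
so $\theta_k\le\rho$. We claim that $\sqrt{\Psi_k}\le\theta_k$ and $y_k,z_k\in\mathcal B$ for $0\le k\le 6b$.

This is clear for $k=0$. If it holds for $k-1$, then $u_k\in\mathcal B$. By (7) and $\sqrt{\lambda A_k}\le\lambda k$,
$$\Big(\bar\Psi_k+\frac{A_k}{4\lambda}\|s_k\|^2\Big)^{1/2}\le\theta_{k-1}+\lambda ke\le\rho. \tag{9}$$
Strong convexity now gives
$$\|y_k-y^*\|^2\le\frac{2\rho^2}{\mu A_k}\le4b^2\rho^2. \tag{10}$$
Thus $y_k\in\mathcal B$, and so $\|z_k-\bar z_k\|\le a_ke$. The triangle inequality yields
$$\sqrt{\Psi_k}\le\sqrt{\bar\Psi_k}+a_ke\le\theta_{k-1}+2\lambda ke=\theta_k.$$
In particular $\|z_k-y^*\|\le\sqrt2\rho$, so $z_k\in\mathcal B$. The claim is proved.

Since $\mu A_{6b}\ge9$, the first inequality of (10) shows that the cycle ends within $\rho/2$ of $y^*$. After $T$ cycles we may therefore take $\rho=2^{-T}r$, which lies between $r/(200b^2)$ and $r/(100b^2)$.

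The returned point $y=P(x)$ is the first iterate of one more cycle. By (9) with $k=1$, we have $\|y-x\|\le3\rho$. By (6),
$$\|F(y)\|\le\frac{3}{2\lambda}\|y-x\|+e\le\frac{\mu r}{20}.$$
Finally, $\|y-u\|\ge r-4\rho\ge r/2$, and (8) follows. $\square$

The evaluations of Algorithm 2.1 fall into classes. Each class has an accuracy $d$ and a bound $n_d$ on its expected number of evaluations.

*Outer classes.* These have $d=\sigma_j$, $0\le j\le q$. For $j\ge1$, the vector $g^j$ is needed only if $\xi_j=1$ or $\xi_{j+1}=1$, and $\pi_{j+1}\le\pi_j$. So we take
$$n_d=2K\quad(j=0),\qquad n_d=2K\pi_j\quad(j\ge1). \tag{11}$$

*Inner classes.* There is one for each $i\ge0$ with $\mu_i=(1+b^2)^i\mu_0<4$. Algorithm 2.2 is called $KB^i$ times with parameter $\mu_i$, and each call computes $\hat F$ at most $2B$ times. By Lemma 2.1,
$$d\asymp\mu_i^{p/(p-1)},\qquad n_d=2pKB^{i+1}. \tag{12}$$

All these numbers are determined by $\varepsilon$, $p$, and $\nu$.

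**Theorem 2.1.** *Assume A1 and A2. Then Algorithm 2.1 satisfies*
$$E[f(y_K)-f(x^*)]\le\varepsilon/4.$$
*It has at most $C\log(1/\varepsilon)$ classes of evaluations, and each class satisfies*
$$c\varepsilon\le d\le1,\qquad n_d\le C\varepsilon^{-\nu}N_\varepsilon(d).$$

*Proof.* By Lemma 2.3, condition (6) holds with $\varphi=f$ and $e=\sigma_0$. Hence
$$E\bar\Psi_k\le E\Psi_{k-1}+\lambda A_k\sigma_0^2.$$
Let $\zeta_k=G_k-\nabla f(y_k)$. Conditionally on the past, $G_k$ has mean $g^q$, and $\|g^j-g^{j-1}\|\le3\sigma_j$. Therefore, conditionally,
$$\|E\zeta_k\|\le\sigma_q,\qquad E\|\zeta_k\|^2\le\sigma_q^2+9\sigma_0^2\sum_{j=1}^qw_j^{-2}\le31\sigma_0^2.$$
Since $z_k=\bar z_k-a_k\zeta_k$, it follows that
$$E\Psi_k\le E\bar\Psi_k+a_k\sigma_q\sqrt{2E\bar\Psi_k}+16a_k^2\sigma_0^2.$$
We have $\Psi_0\le1/2$, and the parameters satisfy
$$\sum_{k=1}^K(\lambda A_k+16a_k^2)\sigma_0^2\le\tfrac92\lambda^2K^3\sigma_0^2=0.18,\qquad \sum_{k=1}^Ka_k\sigma_q\le\frac{\lambda K^2}2\cdot\frac{\sigma_0}{\sqrt K}=0.1.$$
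As $0.5+0.18+0.1\sqrt2<1$, induction gives $E\bar\Psi_k\le1$ and $E\Psi_k\le1$ for all $k\le K$. The first assertion follows from $A_K\ge K^2/(4\mu_0)\ge4/\varepsilon$.

The bound on the number of classes is immediate. For the remaining assertions, let
$$d_*=\varepsilon^{3p/(3p+1)}.$$
The minimum in (2) is attained by the first term for $d\le d_*$ and by the second for $d\ge d_*$. By the choice of parameters,
$$\sigma_0\asymp d_*,\qquad\sigma_q\asymp\varepsilon,\qquad K\asymp\varepsilon^{-2/(3p+1)}=(d_*/\varepsilon)^2. \tag{13}$$
For an outer class, $N_\varepsilon(\sigma_j)\asymp K4^{-j}$. Thus (11) gives $n_d\le Cq^2N_\varepsilon(d)\le C\varepsilon^{-\nu}N_\varepsilon(d)$.

For an inner class, $cd_*\le d\le1$, so $N_\varepsilon(d)\asymp\sqrt{\mu_i/\varepsilon}$. By (5) and (12),
$$n_d\le C\sqrt{\mu_i/\varepsilon}\ (\mu_i/\mu_0)^\nu. \tag{14}$$
The result follows because $\mu_i/\mu_0\le1/\varepsilon$. $\square$

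## 3 Lower bounds

A *method with budget $W$* chooses pairs $(x,J)$ adaptively, possibly at random. For each pair it receives $f_J(x)$ and $\nabla f_J(x)$ and pays $J$. It never spends more than $W$, and it returns a point $\hat x$. Other computations are free.

The method *attains tolerance $\varepsilon$* if $f(\hat x)-f(x^*)\le\varepsilon$ with probability at least $1/2$, for every $n$ and every problem satisfying A1 and A2. Let $W^*(\varepsilon)$ be the infimum of the budgets of such methods. Let $W^\uparrow(\varepsilon)$ be the infimum over those whose schedule is always non-decreasing. In both definitions the methods may depend on the whole sequence $\{\delta_J\}$.

To construct hard problems we fix two convex $C^\infty$ functions on $\mathbb R$:

- $\psi$ is even, equals $v^2/2$ on $[-1,1]$, and satisfies $0\le\psi''\le1$, with $\psi''=0$ outside $[-2,2]$. Hence $|\psi'|\le2$.
- $\omega$ vanishes on $(-\infty,1]$, has $\omega'=1$ on $[2,\infty)$, and satisfies $\omega''\le2$.

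Let $m\ge2$ be even, $a\in\{1,m^{-1/2}\}$, and $t\ge m^{-3/2}$. Put
$$\ell=32\varepsilon m^2,\qquad\bar v=\tfrac12m^{-3/2},\qquad\beta=\ell a\bar v.$$
For $z\in\mathbb R^m$ let $v_1=az_1-z_2$ and $v_i=z_i-z_{i+1}$ for $2\le i\le m$, with $z_{m+1}=0$. Define
$$h(z)=\ell t^2\sum_{i=1}^m\psi(v_i/t).$$
The linear map $z\mapsto(v_i)$ has norm at most $2$. Consequently
$$0\le h(z)\le2\ell\|z\|^2,\quad0\preceq\nabla^2h\preceq4\ell I,\quad\|D^{p+1}h\|\le C\ell t^{1-p},\quad|\partial_ih|\le4\ell t. \tag{15}$$

Let $U\in\mathbb R^{n\times m}$ have orthonormal columns $u_1,\dots,u_m$. Write $H(x)=h(U^Tx)$ and $Q(x)=4\ell\|x\|^2$. For $S\ge4\ell$ define
$$\mathcal G[H]=H+S\,\omega\Big(\frac{Q-H}S\Big),\qquad f(x)=\mathcal G[H](x)-\beta u_1^Tx. \tag{16}$$
The operation $\mathcal G$ makes distant evaluations useless. Indeed, let $R=\sqrt{S/\ell}$. For any function $\tilde H$ with $0\le\tilde H\le Q/2$,
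$$\mathcal G[\tilde H](x)=Q(x)-2S+S\omega(2)\quad\text{if }\|x\|\ge R. \tag{17}$$

**Lemma 3.1.** *There is $c_0\in(0,1/5]$, depending only on $p$, with the following property. Suppose that $\ell\le c_0$ and $\ell t^{1-p}\le c_0$. If $S$ is large enough, independently of $n$ and $U$, then $f$ satisfies A1 and $f(x^*)=-4\varepsilon$. Moreover,*
$$f(x)\ge-2\varepsilon-\ell\bar v\,|u_{m/2+1}^Tx|\ \text{ for all }x,\qquad f(x)\ge0\ \text{ for }\|x\|\ge R. \tag{18}$$

*Proof.* The expression $H+S\omega((Q-H)/S)$ is jointly convex in $(H,Q)$ and non-decreasing in each argument. So $f$ is convex.

Where $\omega''$ does not vanish we have $\|x\|\le R$, and hence $\|\nabla(Q-H)\|\le8\ell R$. Thus
$$\|\nabla^2f\|\le8\ell+\frac2S(8\ell R)^2=136\ell.$$
Let $p\ge2$. By the chain rule, $D^{p+1}f$ equals $(1-\omega')D^{p+1}H$ plus finitely many further terms. Each is $S^{1-j}\omega^{(j)}$, with $j\ge2$, times a product of $j$ derivatives of $Q-H$ whose orders add up to $p+1\ge3$. The first derivatives are $O(\sqrt S)$, and the higher ones are bounded independently of $S$. Each further term is therefore $O(S^{-1/2})$. By (15), the Lipschitz conditions hold for small $c_0$ and large $S$.

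Since $\sum_iv_i=az_1$,
$$h(z)-\beta z_1=\ell\sum_{i=1}^m\big[t^2\psi(v_i/t)-\bar vv_i\big].$$
Each bracket is at least $-\bar v^2/2$, with equality at $v_i=\bar v$. The minimum is thus $-\ell m\bar v^2/2=-4\varepsilon$. It is attained at $z_1^*=m\bar v/a\le1/2$ and $z_i^*=(m+1-i)\bar v$ for $i\ge2$, so $\|z^*\|\le1$. We have $\mathcal G[H]\ge H$, with equality on the unit ball. Hence $x^*=Uz^*$ minimizes $f$.

For the first part of (18), discard the last $m/2$ terms of $h$ and use $az_1=\sum_{i\le m/2}v_i+z_{m/2+1}$. For the second, (17) gives $f(x)\ge2\ell\|x\|^2-\beta\|x\|\ge0$. $\square$

We now define the approximations. For $\tau\in(0,1)$ and $s\in\{0,1\}$, let $T^s:\mathbb R^m\to\mathbb R^m$ have components
$$T_i^s(z)=z_i-\tau^2\psi'(z_i/\tau^2)\prod_{l=\max\{i-s,1\}}^m\psi''(z_l/\tau),$$
and put $H_s(x)=h(T^s(U^Tx))$. Since $|T_i^s(z)|\le|z_i|$, we have $0\le H_s\le Q/2$, and (17) applies to $H_s$.

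**Lemma 3.2.** *(i) As $\tau\to0$, uniformly in $n$, $U$, and $x$,*
$$\|\nabla\mathcal G[H_1]-\nabla\mathcal G[H]\|=O(\tau),\qquad\|\nabla\mathcal G[H_0]-\nabla\mathcal G[H]\|\le4\ell t+O(\tau).$$
*(ii) On the open set where $|z_l|<\tau^2$ for all $l>j$, the map $T^s$ does not depend on the coordinates $z_l$ with $l>j+s$. If $j=0$, then $T^1=0$ on this set.*

*Proof.* We have $T^s(z)=z+O(\tau^2)$. The Jacobian of $T^s$ is $I-\mathrm{diag}(\kappa_i)+O(\tau)$, where $0\le\kappa_i\le1$. Furthermore, $\kappa_i\ne0$ implies $|z_l|\le2\tau$ for all $l\ge\max\{i-s,1\}$. Since $\nabla h$ is bounded and Lipschitz,
$$\nabla(h\circ T^s)(z)-\nabla h(z)=-\big(\kappa_i\,\partial_ih(z)\big)_{i=1}^m+O(\tau).$$
The derivative $\partial_ih$ depends only on the $z_l$ with $|l-i|\le1$, and it vanishes when they do. If $s=1$, every index with $\kappa_i\ne0$ therefore has $\partial_ih(z)=O(\tau)$. If $s=0$, this holds for all such indices except possibly the smallest, which contributes at most $4\ell t$.

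Now $\nabla\mathcal G[H]=(1-\omega')\nabla H+\omega'\nabla Q$ with $0\le\omega'\le1$. Replacing $H$ by $H_s$ changes $\omega'$ by $O(\tau^2)$, and only for $\|x\|\le R$. This proves (i).

On the set in (ii), the factors with $l>j$ equal $1$, and $\tau^2\psi'(z_i/\tau^2)=z_i$ for $i>j$. So $T_i^s=0$ whenever $\max\{i-s,1\}>j$. The other components involve only $z_1,\dots,z_{j+s}$. $\square$

**Theorem 3.1.** *Let $\{\delta_J\}$ be as in A2. There are $c,C_0>0$, depending only on $p$, such that the following statements hold.*

*(a) Let $C_0\varepsilon\le d\le1$. A method that attains tolerance $\varepsilon$ makes, on some run, at least $cN_\varepsilon(d)$ evaluations at levels $J\ge J(d)$. In particular,*
$$W^*(\varepsilon)\ge c\,J(d)\,N_\varepsilon(d).$$

*(b) If $C_0\varepsilon\le1$, then*
$$W^\uparrow(\varepsilon)\ge c\,J(17\varepsilon)\,\varepsilon^{-1/2}.$$
*This bound holds even for functions that are quadratic on the unit ball.*

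*Proof.* Fix a method with budget $W$. We first choose the parameters.

For (a), take $a=1$, $s=0$, and $J_0=J(d)$. Let $m$ be the largest even integer not exceeding $c_1N_\varepsilon(d)$, and let $t=\max\{m^{-3/2},d^{1/p}\}$. For small $c_1$,
$$\ell t=32\varepsilon\max\{m^{1/2},\,m^2d^{1/p}\}\le c_0d.$$
Since $t^p\ge d$ and $d\le1$, this implies the hypotheses of Lemma 3.1. It also gives $4\ell t+\beta<d$. We have $m\ge2$ if $C_0$ is large, because $N_\varepsilon(d)\ge\sqrt{d/\varepsilon}$.

For (b), take $s=1$, $J_0=J(17\varepsilon)$, and $t=2$. Let $m$ be the largest even integer with $32\varepsilon m^2\le c_0$, and let $a=m^{-1/2}$. Lemma 3.1 applies again, $f$ is quadratic on the unit ball, and $\beta=16\varepsilon$.

In both cases fix $S$ as in Lemma 3.1, and define
$$f_J=\mathcal G[H_s]\quad(J<J_0),\qquad f_J=\mathcal G[H_1]-\beta u_1^Tx\quad(J_0\le J\le W).$$
For the remaining $J$ put $f_J=f$. By Lemma 3.2(i) and the positivity of the $\delta_J$, Assumption A2 holds if $\tau$ is small. We also require $\ell\bar v\tau^2<\varepsilon$. None of these choices depends on $n$ or $U$.

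Call an evaluation *fine* if its level is at least $J_0$. Suppose that the method never makes more than $m/2$ fine evaluations. We show that it does not attain tolerance $\varepsilon$, which proves both statements.

Draw $U$ uniformly at random. Consider an auxiliary run in which each answer is computed with $u_l$ replaced by zero for all $l>j$. Here $j$ is the number of fine evaluations so far, including the current one.

In this run, the points chosen before the $l$-th fine evaluation is answered depend only on $u_1,\dots,u_{l-1}$ and the random seed. Given these data, $u_l$ is uniform on the unit sphere of a subspace of dimension $n-l+1$. For each such point with $\|x\|\le R$, Chebyshev's inequality gives
$$\Pr\big(|u_l^Tx|\ge\tau^2\big)\le\frac{R^2}{(n-m)\tau^4}.$$
There are at most $W+1$ points, counting the output, and $m$ values of $l$. For large $n$, with probability greater than $1/2$ none of these events occurs.

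In that case the auxiliary run is the true run, by induction on the evaluations. For $\|x\|>R$ the answers agree by (17). For $\|x\|\le R$, after $j$ fine evaluations, we have $|u_l^Tx|<\tau^2$ for all $l>j$, and Lemma 3.2(ii) applies:

- A fine answer depends only on $u_1,\dots,u_{j+1}$.
- In case (a), any other answer depends only on $u_1,\dots,u_j$.
- In case (b), the other evaluations occur only while $j=0$, since the schedule is non-decreasing. Their answers do not depend on $U$.

The output therefore satisfies $\|\hat x\|>R$ or $|u_{m/2+1}^T\hat x|<\tau^2$. By (18), $f(\hat x)>-3\varepsilon=f(x^*)+\varepsilon$. Averaging over $U$, we find a fixed problem on which the method fails with probability greater than $1/2$. $\square$

**Remark**

The example in (b) shows why the level must be allowed to fall. The force that starts the chain has size $16\varepsilon$, so no progress is possible before an evaluation of almost final accuracy. A multiple of $\varepsilon^{-1/2}$ evaluations is still needed afterwards, and a non-decreasing schedule pays the high price for all of them.

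## 4 Application to unknown errors and to power laws

The classes (11) and (12) do not depend on $\{\delta_J\}$. We can therefore choose their levels by dividing the budget equally among them.

**Algorithm 4.1** Let $\varepsilon\in(0,1/2]$ and a budget $W$ be given.

**Step 1.** Let $M$ be the number of classes. Assign to each class the level
$$J_d=\max\Big\{1,\Big\lfloor\frac W{4Mn_d}\Big\rfloor\Big\}.$$

**Step 2.** Run Algorithm 2.1 with these levels. If an evaluation would exceed the budget, stop and return $0$.

**Theorem 4.1.** *There are $c,C>0$, depending only on $p$ and $\nu$, with the following property. For every sequence $\{\delta_J\}$ as in A2, Algorithm 4.1 attains tolerance $\varepsilon$ whenever*
$$W\ge C\varepsilon^{-\nu}\,W^*(c\varepsilon).$$
*Here the algorithm is run with $\nu/2$ in (5), and it uses no information on $\{\delta_J\}$.*

*Proof.* By Theorem 2.1, we can choose $c\le1$ so that every class has $C_0c\varepsilon\le d\le1$. Theorems 2.1 and 3.1(a) then give
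$$4Mn_dJ(d)\le C'\log(1/\varepsilon)\,\varepsilon^{-\nu/2}N_{c\varepsilon}(d)\,J(d)\le C\varepsilon^{-\nu}W^*(c\varepsilon)\le W.$$
Hence $J(d)\le J_d\le W/(4Mn_d)$ for every class. All evaluations have the required accuracy, and the uninterrupted run has expected work at most $W/4$.

By Markov's inequality, its work exceeds $W$ with probability at most $1/4$. By Theorem 2.1, its error exceeds $\varepsilon$ with probability at most $1/4$. $\square$

The algorithm does not certify that the budget was sufficient. The theorem compares it with the best method that is told all the error bounds.

**Theorem 4.2.** *Consider the problems satisfying A1 and A2 with $\delta_J=J^{-1/\gamma}$, $\gamma>0$, and put*
$$e(p,\gamma)=\max\Big\{\frac12,\ \frac{2+3p\gamma}{3p+1},\ \gamma\Big\}.$$
*For small $\varepsilon$, with constants that may also depend on $\gamma$,*
$$W^*(\varepsilon)\ge c\,\varepsilon^{-e(p,\gamma)}$$
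*and*
$$W^*(\varepsilon)\le C\begin{cases}\varepsilon^{-1/2-\nu}, & \gamma\le\frac{p-1}{2p},\\[2pt] \varepsilon^{-(2+3p\gamma)/(3p+1)}, & \frac{p-1}{2p}<\gamma<2,\\[2pt] \varepsilon^{-2}\log^3(1/\varepsilon), & \gamma=2,\\[2pt] \varepsilon^{-\gamma}, & \gamma>2.\end{cases}$$
*Thus $W^*(\varepsilon)=\varepsilon^{-e(p,\gamma)+o(1)}$, and the bounds match up to constants in the second and fourth cases. For every $p$ and $\gamma$,*
$$W^\uparrow(\varepsilon)\asymp\varepsilon^{-1/2-\gamma}.$$

*Proof.* Here $J(d)=\lceil d^{-\gamma}\rceil$. Theorem 3.1(a) with $d=1$, $d=d_*$, and $d=C_0\varepsilon$ gives the three terms of $e(p,\gamma)$.

For the upper bound, run Algorithm 2.1 with the levels $J(d)$. As in the preceding proof, four times its expected work is a sufficient budget. By (11), the outer classes contribute at most
$$CK\sigma_0^{-\gamma}\Big(1+\sum_{j=1}^qw_j^2\,2^{(\gamma-2)j}\Big).$$
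By (13), $K\sigma_0^{-\gamma}\asymp\varepsilon^{-(2+3p\gamma)/(3p+1)}$. The sum is $O(1)$ if $\gamma<2$ and $O(q^3)$ if $\gamma=2$. If $\gamma>2$, the sum is $O(2^{(\gamma-2)q})$, and the contribution is $O(K4^{-q}\sigma_q^{-\gamma})=O(\varepsilon^{-\gamma})$.

Inner classes exist only for $p\ge2$. By (12) and (14), they contribute at most
$$C\varepsilon^{-1/2}\mu_0^{-\nu}\sum_{i:\,\mu_i<4}\mu_i^{\,\frac12+\nu-\frac{\gamma p}{p-1}}.$$
If $\gamma>(p-1)/(2p)$, choose $\nu$ so small that the exponent is negative. The geometric sum is then of the order of its first term, and the contribution is $O(K\sigma_0^{-\gamma})$. Otherwise the exponent is at least $\nu$, the sum is bounded, and the contribution is $O(\varepsilon^{-1/2-\nu})$. In this last case $(2+3p\gamma)/(3p+1)\le1/2$, so the outer classes cost no more.

The lower bound for $W^\uparrow$ is Theorem 3.1(b). For its upper bound, run Algorithm 2.1 with $p=1$ and the single level $J(\sigma_q)$. Then $G_k=g^0$, and the work is $2KJ(\sigma_q)=O(\varepsilon^{-1/2-\gamma})$. $\square$

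The upper bounds for $p=1$ and for $\gamma\ge2$ are already in [19], with $\log^2$ in place of $\log^3$ at $\gamma=2$. So is the lower bound $\varepsilon^{-\gamma}$. The new parts of Theorem 4.2 are the lower bound $\varepsilon^{-(2+3p\gamma)/(3p+1)}$, the upper bounds for $p\ge2$ and $\gamma<2$, and the lower bound for non-decreasing schedules. Table 1 lists some values.

| $\gamma$ | Non-decreasing schedules, any $p$ | Any schedule, $p=1$ | Any schedule, $p=2$ | Any schedule, $p=3$ |
|---|---|---|---|---|
| 1/4 | 3/4 | 11/16 | 1/2 | 1/2 |
| 1/2 | 1 | 7/8 | 5/7 | 13/20 |
| 1 | 3/2 | 5/4 | 8/7 | 11/10 |
| 3/2 | 2 | 13/8 | 11/7 | 31/20 |

Table 1: Optimal exponent of $1/\varepsilon$ in the total work.

**Remark**

Taking $G_k=g^q$ in Step 2 of Algorithm 2.1 gives a deterministic method, and the error estimate of Theorem 2.1 still applies. Under the hypotheses of Theorem 4.2, its work is
$$O\big(\varepsilon^{-1/2-\nu}+\varepsilon^{-\gamma-2/(3p+1)}\big).$$
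For $p\ge2$ and $\nu<\gamma$ this is smaller than $W^\uparrow(\varepsilon)$ by a power of $\varepsilon$. So in this case the advantage of non-monotone schedules does not depend on randomization.

## 5 Conclusions

For smooth convex problems with uniform gradient errors, the function (2) describes the optimal schedule sequence up to an arbitrarily small power of $\varepsilon$. A nearly optimal schedule can be chosen without error bounds. When the errors follow a power law, every non-decreasing schedule loses a power of $\varepsilon$. For $\gamma<2$, each additional Lipschitz derivative lowers the exponent until it reaches $1/2$, the value for exact gradients of unit cost.

The lower bounds are worst-case statements in high dimension. Their approximations $f_J$ are smooth, but need not be convex or have moderate second derivatives, so hierarchies with more structure may be cheaper. The constants in Algorithm 2.2 are large, and we make no claim about practical performance. We have not determined the optimal deterministic exponent for all $\gamma$, nor whether the factor $\varepsilon^{-\nu}$ can be removed.
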